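\documentclass[12pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newcommand{\bX}{{\mathbf X}}
\newcommand{\bY}{{\mathbf Y}}
\newcommand{\bB}{{\mathbf B}}
\newcommand{\bW}{{\mathbf W}}
\newcommand{\bZ}{{\mathbf Z}}
\newcommand{\bA}{{\mathbf A}}
\newcommand{\bG}{{\mathbf G}}
\newcommand{\bU}{{\mathbf U}}
\newcommand{\bV}{{\mathbf V}}
\newcommand{\bR}{{\mathbf R}}
\newcommand{\bb}{{\boldsymbol \beta}}
\newcommand{\cQ}{{\mathcal Q}}
\newcommand{\cF}{{\mathcal F}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{A Calculus-Free Proof of the Convergence Rate of the
Proximal-Gradient Method for Graph-Guided Fused Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Chen, Kim, Lin, Carbonell and Xing that their
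proximal-gradient method solves graph-guided fused lasso (GFlasso) to accuracy
$\epsilon$ in $O(1/\epsilon)$ iterations. Existing proofs construct a surrogate
objective, show that it is convex and has a Lipschitz gradient, and then apply
the theory of accelerated methods for smooth functions. We give a proof that
never forms the surrogate. It runs Nesterov's induction directly on an explicit
family of affine lower bounds of the original objective, and its only tool is
completing the square. The proof is self-contained, treats the same algorithm
under the same assumptions, and gives a slightly sharper bound. The smoothness
theorem on which the original analysis rests follows as a by-product.
\end{abstract}

\section{Introduction}

In multi-task regression, several outputs are predicted from the same inputs,
and a graph often records which outputs are related. GFlasso \cite{Chen10} uses
this graph by adding to the lasso objective a fusion penalty
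\cite{Tibshirani05} for each edge. The penalty is neither smooth nor separable.
Nevertheless, the main theorem of Chen et al.\ \cite[Theorem 2]{Chen10} states
that a simple first-order method, based on Nesterov's smoothing technique
\cite{Nesterov05}, reaches accuracy $\epsilon$ within an explicit number of
iterations of order $1/\epsilon$. In this paper, we look for the most elementary
proof of that theorem.

The original proof replaces the objective by a surrogate, proves its
differentiability by Fenchel conjugacy, and quotes \cite{Nesterov05} for both
the Lipschitz constant of its gradient and the rate of the accelerated method.
The later article \cite{Chen12} follows the same plan for a variant of the
algorithm. Both halves of the plan now have shorter treatments. The smoothed
$\ell_1$-norm is a sum of Huber functions \cite{Beck12}, and there are short
proofs of acceleration \cite{Tseng08,Bansal19,Chewi26}, as well as computer
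searches for simple ones \cite{Thomsen26}. However, these proofs of acceleration
start from a smooth convex function, so the analytic properties of the surrogate
must still be established first. Other $O(1/\epsilon)$ analyses work directly
with a saddle function \cite{Nemirovski04,Chambolle11} or a quadratic penalty
\cite{TranDinh19}, but they concern different algorithms.

Our contribution is to remove the surrogate from the argument. We write down a
family of affine functions lying below the objective. One algebraic identity
shows that the member selected at a given iteration, plus a quadratic term, lies
above every other member. A four-line induction then bounds all members at once,
and choosing one of them gives the theorem. No derivative, integral or conjugate
is taken, and no outside theorem is invoked.

The ingredients have precedents. The induction is Nesterov's estimate-sequence
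argument \cite{Nesterov05}, rewritten for a family of affine functions. Reading
acceleration as a game against a player who picks affine lower bounds is due to
Lan and Zhou \cite{Lan18} and Wang and Abernethy \cite{Wang18}, who obtain these
bounds from the conjugate of a smooth function. Leaving the dual variable free
until the last step is customary in saddle-point analysis
\cite{Nemirovski04,Chambolle11,Lezane26}. The computation in
Lemma~\ref{lem:clip} is the familiar one behind the duality of strong convexity
and smoothness. What we add is an arrangement in which this computation feeds
the induction directly, so that the theory usually placed between them is not
needed.

Section~\ref{sec:prelim} recalls the problem and the algorithm.
Section~\ref{sec:analysis} presents the analysis and its extension to general
fused lasso. Section~\ref{sec:compare} compares it with the existing proofs, and
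Section~\ref{sec:concl} concludes. Proofs not given in the text are in the
Appendix.

\section{Preliminary: GFlasso and the Proximal-Gradient Method}
\label{sec:prelim}

We use the notation of \cite{Chen10}. For matrices,
$\langle\bU,\bV\rangle=\Tr(\bU^T\bV)$, the norm $\|\cdot\|_F$ is the Frobenius
norm, and $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entry-wise norms. The data are
$\bX\in\mathbb{R}^{N\times J}$, $\bY\in\mathbb{R}^{N\times K}$ and a graph on
$\{1,\ldots,K\}$ with edge set $E$. Each edge $e=(m,l)$ carries a correlation
$r_e$ and a weight $\tau(r_e)\ge0$. Given $\lambda,\gamma\ge0$, GFlasso minimizes
\begin{equation}
\label{eq:f}
 f(\bB)=\tfrac12\|\bY-\bX\bB\|_F^2+\|\bB C\|_1
\end{equation}
over $\bB=(\bb_1,\ldots,\bb_K)\in\mathbb{R}^{J\times K}$. Here
$C\in\mathbb{R}^{K\times(K+|E|)}$ is the matrix for which $\bB C$ has the columns
\[
 \lambda\bb_k\quad(1\le k\le K)\qquad\text{and}\qquad
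 \gamma\,\tau(r_e)\big(\bb_m-\sign(r_e)\bb_l\big)\quad(e=(m,l)\in E).
\]

Let $\cQ=\{\bA\in\mathbb{R}^{J\times(K+|E|)}:\|\bA\|_\infty\le1\}$, and let $S$
apply the clipping map $v\mapsto\max(-1,\min(1,v))$ to each entry of a matrix.
For a parameter $\mu>0$, put
\begin{gather*}
 D=\tfrac12J(K+|E|),\qquad d_k=\sum_{e\ni k}\tau(r_e)^2,\qquad
 \|\Gamma\|_U^2=\lambda^2+2\gamma^2\max_k d_k,\\
 L=\lambda_{\max}(\bX^T\bX)+\|\Gamma\|_U^2/\mu .
\end{gather*}
The constant $L$ is called $L_U$ in \cite{Chen10}. We assume $L>0$, since
otherwise $f$ is constant and the step size is undefined.
Algorithm~\ref{algo} is Algorithm 1 of \cite{Chen10}, with the formula used in
its first step written out.

\begin{algorithm}[ht]
\caption{The proximal-gradient method of \cite{Chen10}}
\label{algo}
Start from $\bW^0=\mathbf 0$. For $t=0,1,2,\ldots$, compute:
\begin{enumerate}
\item $\bA^t=S(\bW^tC/\mu)$ and $\bG^t=\bX^T(\bX\bW^t-\bY)+\bA^tC^T$;
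\item $\bB^t=\bW^t-\frac1L\bG^t$;
\item $\bZ^t=-\frac1L\sum_{i=0}^t\frac{i+1}{2}\bG^i$;
\item $\bW^{t+1}=\frac{t+1}{t+3}\bB^t+\frac{2}{t+3}\bZ^t$.
\end{enumerate}
\end{algorithm}

\section{Analysis of the Proximal-Gradient Method}
\label{sec:analysis}

\subsection{A Reformulation by Affine Lower Bounds}
\label{sec:reform}

For $\bW\in\mathbb{R}^{J\times K}$ and $\bA\in\cQ$, define
\begin{align}
 p(\bB,\bA)&=\langle\bA,\bB C\rangle-\tfrac\mu2\|\bA\|_F^2,\notag\\
 \phi_{\bW,\bA}(\bB)&=\tfrac12\|\bY-\bX\bB\|_F^2-\tfrac12\|\bX(\bB-\bW)\|_F^2
   +p(\bB,\bA).\label{eq:phi}
\end{align}
The terms quadratic in $\bB$ cancel, so $\phi_{\bW,\bA}$ is affine, with slope
$\bX^T(\bX\bW-\bY)+\bA C^T$. Let $\cF$ be the family of all these functions.
Step 1 of the algorithm selects the member $\phi_t=\phi_{\bW^t,\bA^t}$ and
computes its slope $\bG^t$.

The family approximates $f$ from below:
\begin{align}
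 \phi(\bB)&\le f(\bB) &&\text{for every $\bB$ and every $\phi\in\cF$},
   \label{eq:below}\\
 \phi(\bB)&\ge f(\bB)-\mu D &&\text{for $\phi=\phi_{\bB,\,\sign(\bB C)}$}.
   \label{eq:near}
\end{align}
Indeed, $\langle\bA,\bB C\rangle\le\|\bB C\|_1$ on $\cQ$, with equality at
$\bA=\sign(\bB C)$, and $\frac12\|\bA\|_F^2\le D$ on $\cQ$.

The next two lemmas let us compare $\phi_t$ with the other members of $\cF$.

\begin{lemma}
\label{lem:clip}
Let $\bA_\bW=S(\bW C/\mu)$. For all $\bB,\bW$ and all $\bA\in\cQ$,
\[
 p(\bB,\bA)\le p(\bB,\bA_\bW)+\tfrac1{2\mu}\|(\bB-\bW)C\|_F^2 .
\]
\end{lemma}

\begin{proof}
With $\bR=\bA-\bA_\bW$ and $\bV=(\bB-\bW)C$,
\begin{align*}
 p(\bB,\bA)-p(\bB,\bA_\bW)
 &=\langle\bR,\bB C-\mu\bA_\bW\rangle-\tfrac\mu2\|\bR\|_F^2\\
 &=\langle\bR,\bW C-\mu\bA_\bW\rangle-\tfrac1{2\mu}\|\bV-\mu\bR\|_F^2
   +\tfrac1{2\mu}\|\bV\|_F^2 .
\end{align*}
The last inner product is a sum of terms $\mu(a-S(v))(v-S(v))$ with $|a|\le1$.
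None is positive: $v-S(v)$ vanishes if $|v|\le1$, and otherwise $a-S(v)$ is zero
or has the opposite sign.
\end{proof}

The second lemma is the inequality of \cite[Lemma 2]{Chen10}. For completeness,
Appendix~\ref{app:norm} gives their argument in a single display.

\begin{lemma}
\label{lem:norm}
For all $\bB$, we have $\|\bB C\|_F^2\le\|\Gamma\|_U^2\|\bB\|_F^2$.
\end{lemma}

By \eqref{eq:phi} and Lemma~\ref{lem:clip}, any $\phi\in\cF$ satisfies
$\phi(\bB)-\phi_t(\bB)\le\frac12\|\bX(\bB-\bW^t)\|_F^2
+\frac1{2\mu}\|(\bB-\bW^t)C\|_F^2$. Lemma~\ref{lem:norm} and the definition of
$L$ turn this into
\begin{equation}
\label{eq:dominate}
 \phi(\bB)\le\phi_t(\bB)+\tfrac L2\|\bB-\bW^t\|_F^2
 \qquad\text{for every $\bB$ and every $\phi\in\cF$}.
\end{equation}

\subsection{Complexity}

We can now state the main theorem. Its second assertion is Theorem 2 of
\cite{Chen10}.

\begin{theorem}
\label{thm:rate}
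For every $\mu>0$, $t\ge0$ and $\bU\in\mathbb{R}^{J\times K}$, the iterates of
Algorithm~\ref{algo} satisfy
\begin{equation}
\label{eq:rate}
 f(\bB^t)-f(\bU)\le\mu D+\frac{2L\|\bU\|_F^2}{(t+1)(t+2)} .
\end{equation}
In particular, let $\bB^\ast$ minimize $f$, let $\epsilon>0$, and set
$\mu=\frac{\epsilon}{2D}$. Then $f(\bB^t)-f(\bB^\ast)\le\epsilon$ for all
$t\ge\lfloor T\rfloor$, where
\[
 T=\sqrt{\frac{4\|\bB^\ast\|_F^2}{\epsilon}
 \left(\lambda_{\max}(\bX^T\bX)+\frac{2D\|\Gamma\|_U^2}{\epsilon}\right)} .
\]
\end{theorem}

The proof, in Appendix~\ref{app:rate}, uses only \eqref{eq:below},
\eqref{eq:near} and \eqref{eq:dominate}. The idea is to bound $\phi(\bB^t)$ for
all $\phi\in\cF$ simultaneously. The next iteration needs this bound for
$\phi=\phi_{t+1}$, and the conclusion needs it for the member in \eqref{eq:near}.
In this way the error $\mu D$ is paid only once. An induction on $f(\bB^t)$ itself
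would pay it at every step, as happens in accelerated methods with inexact
oracles \cite{Devolder14}.

The denominator $(t+1)(t+2)$ in \eqref{eq:rate}, which is that of
\cite{Nesterov05}, improves on the $t^2$ used in \cite{Chen10} and allows $T$ to
be rounded down.

\subsection{Smoothness as a By-product}

The original analysis begins with the following statement about the smoothed
penalty $f_\mu(\bB)=\max_{\bA\in\cQ}p(\bB,\bA)$. It is due to Nesterov
\cite{Nesterov05} and appears as Theorem 1 and Lemma 1 in \cite{Chen10}. Write
$\|\Gamma\|$ for the operator norm of $\Gamma(\bB)=\bB C$ with respect to
$\|\cdot\|_F$.

\begin{theorem}
\label{thm:smooth}
The maximum defining $f_\mu(\bW)$ is attained exactly at $\bA_\bW$. The function
$f_\mu$ is convex and differentiable, and its gradient
$\nabla f_\mu(\bW)=\bA_\bW C^T$ is Lipschitz continuous with constant
$\|\Gamma\|^2/\mu$.
\end{theorem}

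Theorem~\ref{thm:rate} does not depend on this result. We include it because it
confirms that $\bG^t$ is the gradient of the surrogate
$\frac12\|\bY-\bX\bB\|_F^2+f_\mu(\bB)$ at $\bW^t$, and because it follows at once
from Lemma~\ref{lem:clip} (Appendix~\ref{app:smooth}).

\subsection{Extension to General Fused Lasso}

The same proof covers any objective on a Euclidean space of the form
\[
 f(\bB)=g(\bB)+\max_{\bA\in\cQ}\langle\bA,\Gamma(\bB)\rangle ,
\]
where $\Gamma$ is linear, $\cQ$ is non-empty, compact and convex, and the loss
$g$ is convex and $L_g$-smooth in the sense that
\begin{equation}
\label{eq:loss}
 0\le g(\bB)-g(\bW)-\langle\nabla g(\bW),\bB-\bW\rangle
 \le\tfrac{L_g}{2}\|\bB-\bW\|^2 .
\end{equation}
Let $S$ be the Euclidean projection onto $\cQ$, let
$D=\max_{\bA\in\cQ}\frac12\|\bA\|^2$, and take any positive
$L\ge L_g+\|\Gamma\|^2/\mu$. Step 1 becomes $\bA^t=S(\Gamma(\bW^t)/\mu)$ and
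$\bG^t=\nabla g(\bW^t)+\Gamma^\ast(\bA^t)$, where $\Gamma^\ast$ is the adjoint.

In Section~\ref{sec:reform}, replace $\bB C$ by $\Gamma(\bB)$, and replace the
first two terms of \eqref{eq:phi} by
$g(\bW)+\langle\nabla g(\bW),\bB-\bW\rangle$. The left inequality in
\eqref{eq:loss} gives \eqref{eq:below}. A maximizer of
$\langle\bA,\Gamma(\bB)\rangle$ takes the place of the sign matrix in
\eqref{eq:near}. Lemma~\ref{lem:clip} still holds, because a projection
satisfies $\langle\bA-S(\bV),\bV-S(\bV)\rangle\le0$ for all $\bV$ and all
$\bA\in\cQ$. Together with the right inequality in \eqref{eq:loss}, it gives
\eqref{eq:dominate}. Hence \eqref{eq:rate} holds unchanged. This includes fused
lasso with a univariate response and an arbitrary graph on the inputs
\cite[Section 4.4]{Chen10}.

\section{Comparison with Existing Proofs}
\label{sec:compare}

The shortest complete proof that we can assemble from the literature combines
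Huber smoothing \cite{Beck12} with a potential function \cite{Bansal19}.
Table~\ref{tab} sets it beside the original proof and the present one. All three
also use Lemma~\ref{lem:norm} and the approximation error $\mu D$.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\hline
Step & Original \cite{Chen10} & Huber and potential & This paper\\
\hline
Surrogate is differentiable & Fenchel conjugacy & closed form, chain rule & not needed\\
Its gradient is Lipschitz & quoted from \cite{Nesterov05} & $S$ is $1$-Lipschitz & not needed\\
It lies above its tangents & inside \cite{Nesterov05} & convexity & not needed\\
Quadratic upper bound & inside \cite{Nesterov05} & integration & Lemma~\ref{lem:clip}\\
Accelerated rate & quoted from \cite{Nesterov05} & potential decreases & four-line induction\\
\hline
\end{tabular}
\caption{The steps used by three proofs of the iteration bound.}
\label{tab}
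\end{table}

The saving lies in the first four rows, which collapse into one identity. It is
naturally smaller against the Huber route, where these rows are calculus in one
variable, than against the original proof. That reduction to one variable relies
on $\cQ$ being a box, whereas Lemma~\ref{lem:clip} holds for every compact convex
$\cQ$. We do not claim a new mechanism for acceleration. Taking the supremum over
$\cF$ in \eqref{eq:dominate} and in \eqref{eq:invariant} below recovers the usual
quadratic upper bound and Nesterov's invariant. The point is that this supremum
never has to be taken or studied.

\section{Conclusions}
\label{sec:concl}

We have proved the $O(1/\epsilon)$ iteration bound for GFlasso, with its original
constants, from three inequalities on a family of affine functions and one
induction. Smoothing explains how the algorithm was designed, but the analytic
properties of the smoothed objective are not prerequisites for its convergence
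rate. The argument applies equally to any smooth convex loss with a fusion
penalty on any graph.

\section*{Appendix}
\renewcommand{\thesection}{\Alph{section}}
\setcounter{section}{1}
\setcounter{subsection}{0}

\subsection{Proof of Lemma \ref{lem:norm}}
\label{app:norm}

Since $\|\bb_m-\sign(r_e)\bb_l\|_2^2\le2\|\bb_m\|_2^2+2\|\bb_l\|_2^2$, summing
over the columns of $\bB C$ gives
\[
 \|\bB C\|_F^2\le\sum_{k=1}^K(\lambda^2+2\gamma^2d_k)\|\bb_k\|_2^2
 \le\|\Gamma\|_U^2\|\bB\|_F^2 .
\]

\subsection{Proof of Theorem \ref{thm:rate}}
\label{app:rate}

Set $\bB^{-1}=\bZ^{-1}=\mathbf 0$, and for $t\ge-1$ let
\[
 a_t=\frac{t+1}{2},\qquad s_t=\sum_{i=0}^ta_i=\frac{(t+1)(t+2)}{4},\qquad
 \psi_t(\bU)=\frac L2\|\bU\|_F^2+\sum_{i=0}^ta_i\phi_i(\bU).
\]
Note that $a_t^2\le s_t$. Recall that $\phi_i$ is affine with slope $\bG^i$. For
$t\ge0$, Steps 2, 3 and 4 give the following three facts, the first two by
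completing the square:
\begin{itemize}
\item[(a)] $\bB^t$ minimizes $\phi_t(\bB)+\frac L2\|\bB-\bW^t\|_F^2$ over $\bB$;
\item[(b)] $\psi_{t-1}(\bU)=\psi_{t-1}(\bZ^{t-1})+\frac L2\|\bU-\bZ^{t-1}\|_F^2$
for all $\bU$;
\item[(c)] $s_t\bW^t=s_{t-1}\bB^{t-1}+a_t\bZ^{t-1}$.
\end{itemize}

We claim that for every $t\ge-1$,
\begin{equation}
\label{eq:invariant}
 s_t\,\phi(\bB^t)\le\psi_t(\bU)\qquad\text{for all $\phi\in\cF$ and all $\bU$}.
\end{equation}
For $t=-1$ this reads $0\le\frac L2\|\bU\|_F^2$. For $t\ge0$, put
$\bV=(s_{t-1}\bB^{t-1}+a_t\bU)/s_t$, so that
$\bV-\bW^t=\frac{a_t}{s_t}(\bU-\bZ^{t-1})$ by (c). Then
\begin{align*}
 s_t\,\phi(\bB^t)
 &\le s_t\big(\phi_t(\bV)+\tfrac L2\|\bV-\bW^t\|_F^2\big)
   &&\text{by \eqref{eq:dominate} at $\bB^t$, and (a)}\\
 &\le s_{t-1}\phi_t(\bB^{t-1})+a_t\phi_t(\bU)+\tfrac L2\|\bU-\bZ^{t-1}\|_F^2
   &&\text{as $\phi_t$ is affine, $a_t^2\le s_t$}\\
 &\le\psi_{t-1}(\bZ^{t-1})+a_t\phi_t(\bU)+\tfrac L2\|\bU-\bZ^{t-1}\|_F^2
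   &&\text{by induction, as $\phi_t\in\cF$}\\
 &=\psi_t(\bU)
   &&\text{by (b).}
\end{align*}
This proves \eqref{eq:invariant}. Now choose $\phi$ as in \eqref{eq:near} with
$\bB=\bB^t$, and bound each $\phi_i(\bU)$ by \eqref{eq:below}:
\[
 s_t\big(f(\bB^t)-\mu D\big)\le\tfrac L2\|\bU\|_F^2+s_tf(\bU).
\]
Dividing by $s_t$ gives \eqref{eq:rate}.

Finally, take $\bU=\bB^\ast$ and $\mu=\frac{\epsilon}{2D}$. Then
$T^2=4L\|\bB^\ast\|_F^2/\epsilon$, so the right-hand side of \eqref{eq:rate}
equals $\frac\epsilon2+\frac\epsilon2\cdot\frac{T^2}{(t+1)(t+2)}$. This is at most
$\epsilon$ whenever $t+1\ge T$, and in particular for all $t\ge\lfloor T\rfloor$.
\qed

\subsection{Proof of Theorem \ref{thm:smooth}}
\label{app:smooth}

Lemma~\ref{lem:clip} with $\bB=\bW$ shows that $\bA_\bW$ maximizes
$p(\bW,\cdot)$ over $\cQ$, and the maximizer is unique by strict concavity. As a
maximum of affine functions, $f_\mu$ is convex. Maximizing over $\bA$ in
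Lemma~\ref{lem:clip} gives
\[
 p(\bB,\bA_\bW)\le f_\mu(\bB)\le
 p(\bB,\bA_\bW)+\tfrac{\|\Gamma\|^2}{2\mu}\|\bB-\bW\|_F^2 .
\]
Since $p(\bB,\bA_\bW)=f_\mu(\bW)+\langle\bA_\bW C^T,\bB-\bW\rangle$, the function
$f_\mu$ is differentiable at $\bW$ with gradient $\bA_\bW C^T$. The adjoint
$\bA\mapsto\bA C^T$ also has norm $\|\Gamma\|$, and $S$ is $1$-Lipschitz in each
entry. Therefore
\[
 \|(\bA_\bB-\bA_\bW)C^T\|_F\le\tfrac{\|\Gamma\|}{\mu}\|(\bB-\bW)C\|_F
 \le\tfrac{\|\Gamma\|^2}{\mu}\|\bB-\bW\|_F ,
\]
which is the Lipschitz bound. \qed

\end{document}
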